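# A Sharp Spectral Threshold for the Preconditioned Simultaneous Displacement Method for Positive Definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Huang proved convergence of the preconditioned simultaneous displacement method, with parameters $\omega$ and $\tau$, for linear complementarity problems with certain H-matrices. We determine how far convergence extends to symmetric positive definite matrices. Let $\omega\ne0$ and $0\le\alpha<\beta$. The method converges for all symmetric matrices, of all orders, with eigenvalues in $(\alpha,\beta)$ if and only if $\sqrt\beta-\sqrt\alpha\le2$ and $0<\tau\le\tau^*(\omega)$, where $\tau^*$ is given by an explicit formula. Outside this domain we construct problems on which almost every initial vector fails. When $\sqrt\beta-\sqrt\alpha>2$, the supremum of the $\omega\in[0,2]$ for which some $\tau$ works for all such $n\times n$ matrices is of exact order $1/\log n$.

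**Keywords:** Linear complementarity problem, positive definite matrix, iteration, convergence domain, triangular truncation.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The linear complementarity problem LCP$(A,b)$ asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad Ax+b\ge0,\qquad x^T(Ax+b)=0. \tag{1}$$

For symmetric positive definite $A$, these are the optimality conditions of a convex quadratic program, as in obstacle and contact problems [2].

Many splitting methods for linear systems have been adapted to (1). Projected SOR converges for every symmetric positive definite matrix when $0<\omega<2$ [3, 8]. Modulus-based methods apply a splitting to an equivalent absolute value equation; see [1, 11] and the survey [6]. Liu and Huang [7] adapted the preconditioned simultaneous displacement (PSD) method of Evans and Missirlis [4] to the equation $\min(x,Ax+b)=0$. Write $A=D-B$ with $D=\operatorname{diag}(A)$, and put $J=(I+D)^{-1}B$. Their theorem gives convergence for H-matrices with positive diagonal when

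$$\sigma_J:=2\rho(|J|)+\max_i\frac{|1-a_{ii}|}{1+a_{ii}}<1,\qquad 0\le\omega\le\tau,\qquad 0<\tau<\frac2{1+\sigma_J}. \tag{2}$$

For a symmetric positive definite *linear system*, the PSD preconditioner is positive definite, so every $\omega$ works once $\tau>0$ is small enough. One would therefore expect a positive definite companion to (2).

We show that this companion exists only up to a sharp threshold. Consider all symmetric matrices with eigenvalues in $(\alpha,\beta)$, where $\alpha\ge0$, and let $\omega\ne0$. If $\sqrt\beta-\sqrt\alpha\le2$, we find the exact convergence domain, and it contains the region $0<\tau\le\omega(2-\omega)$. If $\sqrt\beta-\sqrt\alpha>2$, the domain is empty. For example, $\omega=\tau=1$ works for the interval $(0,4)$, whereas no pair with $\omega\ne0$ works for $(0,4+\varepsilon)$. Beyond the threshold we also prove upper and lower bounds of order $1/\log n$ for the largest usable $\omega\in[0,2]$ in dimension $n$. We know of no earlier necessary and sufficient condition for this method on positive definite complementarity problems.

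Several ingredients are known. The constant $4$ occurs in sufficient conditions for monotonicity of the residual $\min(x,Ax+b)$; see Zhao and Li [14]. Strong monotonicity already gives convergence for small $\tau$, so the new points are the exact range of $\tau$, the necessity of the threshold, and the dependence on $n$. Our convergence proofs use the small-gain argument of Zames [12] and a filter suggested by the multipliers of Zames and Falb [13]. The counterexamples use the logarithmic growth of triangular truncation [5], which Oswald used to show that SOR can be slow [9]; see also [10]. Here it causes divergence.

Section 2 collects auxiliary results, and Section 3 describes the method. Section 4 proves convergence. Section 5 constructs the counterexamples and obtains the main results, Theorems 3 and 4.

## 2. Preliminaries

Absolute values, minima and inequalities of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho$ for the spectral radius, ${}^*$ for the conjugate transpose, and $\mathbf 1$ for the vector of ones. Kronecker products are ordered lexicographically. For a sequence of vectors $y^k$, put

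$$\|y\|_{[l]}=\Big(\sum_{k=0}^l\|y^k\|^2\Big)^{1/2}.$$

We use the standard fact that the eigenvalues of a Hermitian Toeplitz matrix lie between the minimum and the maximum of its symbol.

**Definition 1.** *For $0\le\alpha<\beta<\infty$, let $\mathcal S(\alpha,\beta)$ be the set of real symmetric matrices, of all orders, whose eigenvalues lie in the open interval $(\alpha,\beta)$.*

**Lemma 1** [2]. *If $A$ is symmetric positive definite, then LCP$(A,b)$ has exactly one solution $x^*$ for each $b$.*

**Lemma 2.** *For each $\varepsilon>0$ there are a real strictly lower triangular matrix $X$ and a real unit vector $u$ such that the eigenvalues of $X+X^T$ lie in $[-\varepsilon,1]$ and $\|X^Tu-u/2\|\le\varepsilon$.*

**Proof.** For $2\le l\le m$, let $X$ have order $m$, with

$$X_{jk}=\frac{l-(j-k)}{l(l-1)}\qquad(0<j-k<l)$$

and all other entries zero. The symbol of $X+X^T$ is

$$\frac{\big|\sum_{k=0}^{l-1}e^{ik\theta}\big|^2-l}{l(l-1)}\in\Big[-\frac1{l-1},\,1\Big].$$

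All column sums of $X$ lie in $[0,1/2]$, and all but the last $l-1$ equal $1/2$. Thus $u=m^{-1/2}\mathbf 1$ satisfies $\|X^Tu-u/2\|\le\sqrt{l/m}$. Choose first $l$ and then $m$ large. □

The next lemma is a form of the classical example for triangular truncation; compare [5, 9].

**Lemma 3.** *For $0<\varepsilon\le1$ there are an order $N\le e^{22/\varepsilon}$, a strictly lower triangular $T\in\mathbb C^{N\times N}$, a skew-Hermitian $\Omega$, and a real unit vector $v$ such that*

$$\Omega v=iv,\qquad\|T-\Omega\|\le\varepsilon.$$

*In particular, $\|T+T^*\|\le2\varepsilon$.*

**Proof.** Put $q=\lceil e^{10/\varepsilon}\rceil$, $N=q^2$ and $H_q=\sum_{k=1}^q1/k$. Then $N\le e^{22/\varepsilon}$ and $H_q\ge10/\varepsilon$. Let

$$T_{jk}=\frac{i}{H_q(j-k)}\qquad(0<j-k\le q),$$

with all other entries zero. The symbol of $(T+T^*)/2$ is $-H_q^{-1}\sum_{k=1}^q\sin(k\theta)/k$. For $0<\theta\le\pi$, the terms of this sum with $k\le1/\theta$ contribute at most $1$ in modulus. By Abel summation the others contribute at most $\theta/\sin(\theta/2)\le\pi$. Hence $\Omega_0=(T-T^*)/2$ satisfies

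$$\|T-\Omega_0\|\le5/H_q\le\varepsilon/2.$$

Let $v=N^{-1/2}\mathbf 1$. Each of $Tv-iv$ and $T^*v+iv$ has at most $q$ nonzero entries, all of modulus at most $N^{-1/2}$. So $d=\Omega_0v-iv$ satisfies $\|d\|\le q^{-1/2}\le\varepsilon/5$. Set

$$\Omega=ivv^T+(I-vv^T)\Omega_0(I-vv^T).$$

Then $\Omega_0-\Omega=dv^T-vd^*(I-vv^T)$ has norm at most $2\varepsilon/5$. □

## 3. The preconditioned simultaneous displacement method for LCP$(A,b)$

Let $A=D-L-L^T$ be symmetric positive definite, with $D$ diagonal and $L$ strictly lower triangular. Problem (1) is equivalent to $g(x)=0$, where

$$2g(x)=2\min(x,Ax+b)=(I+A)x+b-|(I-A)x-b|. \tag{3}$$

Put

$$E=I+D,\qquad P=(E-\omega L)E^{-1}(E-\omega L)^*. \tag{4}$$

The matrix $P$ is positive definite for every real $\omega$. In the notation of [7], $P=(I+D)M$, and the method takes the following form.

**PSD method**

*Step 1:* Take any $x^0\in\mathbb R^n$.

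*Step 2:* For $k=0,1,\dots$, compute

$$x^{k+1}=x^k-2\tau P^{-1}g(x^k). \tag{5}$$

We say that the method *converges on a class of matrices* if $x^k\to x^*$ for every $A$ in the class, every $b$ and every $x^0$.

A *pattern* is a diagonal matrix $\Theta$ with diagonal entries in $\{0,1\}$. Define

$$G_\Theta=I+\Theta(A-I),\qquad K_\Theta=2P^{-1}G_\Theta,\qquad b_\Theta=(I-\Theta)\mathbf 1-A\Theta\mathbf 1. \tag{6}$$

The solution of LCP$(A,b_\Theta)$ is $x^*=\Theta\mathbf 1$, and it is strictly complementary. In a neighbourhood of it, (5) is exactly

$$x^{k+1}-x^*=(I-\tau K_\Theta)(x^k-x^*).$$

We call this solution *unstable* if $\rho(I-\tau K_\Theta)>1$. An orbit could leave an unstable solution and later return, so we need the following lemma.

**Lemma 4.** *Let $A\in\mathcal S(\alpha,\beta)$ have constant diagonal, and let $\rho(I-\tau K_\Theta)>1$.*

(i) *If $I-\tau K_{\Theta'}$ is nonsingular for every pattern $\Theta'$, then (5) with $b=b_\Theta$ fails to converge for almost every $x^0$.*

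(ii) *In any case, there are matrices arbitrarily close to $A$ that satisfy all the hypotheses, including that of* (i).

**Proof.** (i) Since $\tau\ne0$, the only possible limit is $x^*$. A convergent orbit eventually lies in $x^*+\mathcal V$, where $\mathcal V=\{e:(I-\tau K_\Theta)^ke\to0\}$ is a proper subspace. At every point, the iteration map agrees with one of finitely many invertible affine maps. Preimages of null sets are therefore null, and so is the union of all iterated preimages of $x^*+\mathcal V$.

(ii) Write $A=aI-B$ and consider $a'I-sB$. Each $\det(P-2\tau G_{\Theta'})$ is a rational function of $(a',s)$. At $s=0$ it is a product of factors $1+a'-2\tau a'$ and $1+a'-2\tau$, so it is not identically zero. Choose $(a',s)$ near $(a,1)$ outside these finitely many zero sets. The spectral conditions persist by continuity. □

## 4. Convergence

We begin with a criterion for a single matrix.

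**Lemma 5.** *Let $A$ be symmetric positive definite, let $\tau>0$, and let $Z$ be a positive diagonal matrix. Put $\psi(z)=\|Zz\|\,\|Z^{-1}(I-A)z\|$. Suppose that for all nonzero $z\in\mathbb C^n$,*

$$\psi(z)<z^*(I+A)z,\qquad \tau\big[z^*(I+A)z+\psi(z)\big]<2z^*Pz. \tag{7}$$

*Then (5) converges R-linearly to $x^*$ for every $b$ and $x^0$.*

**Proof.** By (3), the error $e^k=x^k-x^*$ satisfies

$$e^{k+1}=T_0e^k+\tau P^{-1}h^k,\qquad |h^k|\le|(I-A)e^k|, \tag{8}$$

where $T_0=I-\tau P^{-1}(I+A)$ and $h^k=|(I-A)x^k-b|-|(I-A)x^*-b|$. Set

$$Q(\lambda)=\tau^{-1}P(\lambda I-T_0)=I+A+\frac{\lambda-1}\tau P.$$

For $|\lambda|\ge1$ and $z\ne0$, the two inequalities (7) give

$$|z^*Q(\lambda)z|\ge\frac{z^*Pz}\tau-\Big|\frac{z^*Pz}\tau-z^*(I+A)z\Big|>\psi(z).$$

By the Cauchy–Schwarz inequality, $\|Z^{-1}Q(\lambda)z\|>\|Z^{-1}(I-A)z\|$. Thus $Q(\lambda)$ is nonsingular for $|\lambda|\ge1$, which means $\rho(T_0)<1$. By compactness,

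$$\kappa:=\max_{|\lambda|=1}\|Z^{-1}(I-A)Q(\lambda)^{-1}Z\|<1.$$

By (8), $e^k$ is the sum of $T_0^ke^0$ and a causal convolution of $h$ with transfer function $Q(\lambda)^{-1}$. Apply Parseval's identity to $h$ truncated after index $l$. This gives

$$\|Z^{-1}h\|_{[l]}\le\|Z^{-1}(I-A)e\|_{[l]}\le c\|e^0\|+\kappa\|Z^{-1}h\|_{[l]},$$

with $c$ independent of $l$ and $e^0$. Since $\kappa<1$ and $\rho(T_0)<1$, we obtain $\sum_k\|e^k\|^2\le C\|e^0\|^2$ for a constant $C>1$.

The same estimate holds from every starting index. Hence the tails $S_k=\sum_{j\ge k}\|e^j\|^2$ satisfy $S_{k+1}\le(1-1/C)S_k$. □

For $a,t\in[\alpha,\beta]$, define

$$r(t)=\sqrt{(1-t)^2+(t-\alpha)(\beta-t)},\qquad p_\omega(a,t)=\frac{[\,1+a+\omega(t-a)/2\,]^2}{1+a},$$

and

$$\tau^*(\omega)=\min_{a,t\in[\alpha,\beta]}\frac{2p_\omega(a,t)}{1+t+r(t)}. \tag{9}$$

Expansion gives

$$(1+t)^2-r(t)^2=\big(t-\sqrt{\alpha\beta}\big)^2+t\big[4-(\sqrt\beta-\sqrt\alpha)^2\big]. \tag{10}$$

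**Theorem 1.** *Let $\omega$ be real, and suppose that*

$$\sqrt\beta-\sqrt\alpha\le2,\qquad0<\tau\le\tau^*(\omega). \tag{11}$$

*Then the PSD method converges on $\mathcal S(\alpha,\beta)$, and the convergence is R-linear for each problem.*

**Proof.** Let $z\in\mathbb C^n$ be a unit vector. The numbers $t=z^*Az$ and $a=z^*Dz$ lie in $(\alpha,\beta)$. Since $(A-\alpha I)(\beta I-A)$ is positive definite,

$$\|(I-A)z\|^2<1-2t+(\alpha+\beta)t-\alpha\beta=r(t)^2.$$

By (10), $r(t)\le1+t$. This proves the first inequality of (7) with $Z=I$. Next, the Cauchy–Schwarz inequality gives

$$(z^*Ez)(z^*Pz)\ge\big[\operatorname{Re}z^*(E-\omega L)z\big]^2=\big[1+a+\omega(t-a)/2\big]^2.$$

Therefore

$$\tau\big[1+t+\|(I-A)z\|\big]<\tau[1+t+r(t)]\le2p_\omega(a,t)\le2z^*Pz,$$

and Lemma 5 applies. □

Lemma 5 also strengthens the symmetric case of the theorem in [7].

**Corollary 1.** *Let $A$ be symmetric with positive diagonal. If (2) holds with $\rho(J)$ in place of $\rho(|J|)$, then $A$ is positive definite and (5) converges to $x^*$ for every $b$ and $x^0$.*

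**Proof.** Put $\varrho=\rho(J)=\|E^{-1/2}BE^{-1/2}\|$ and $d=\max_i|1-a_{ii}|/(1+a_{ii})$, so that $d+2\varrho<1$. Let $z^*Ez=1$ and $y=z^*Bz$. Then $|y|\le\varrho$ and $z^*Az\ge(1-d)/2-\varrho>0$.

With $Z=E^{1/2}$ we have $\psi(z)\le d+\varrho<1-y=z^*(I+A)z$. Also $z^*Pz\ge1-\omega y$. Since $|2\omega-\tau|\le\tau$,

$$\tau(1-y+d+\varrho)-2(1-\omega y)\le\tau(1+d+2\varrho)-2<0.$$

Thus (7) holds. □

Beyond the threshold in (11), convergence can still be proved if $\omega$ decreases with the dimension.

**Theorem 2.** *Let $\beta\ge4$, and let $A$ be symmetric positive definite of order $n$ with $\|A\|\le\beta$. If*

$$|\omega|\le\frac1{2\beta^3\log_2(2n)},\qquad0<\tau\le\frac1{2\beta},$$

*then (5) converges to $x^*$ for every $b$ and $x^0$.*

**Proof.** Every off-diagonal block of $A$ has norm at most $\|A-\frac\beta2I\|\le\beta/2$. Repeated bisection of the index set gives $\|L\|\le\frac\beta2\lceil\log_2n\rceil$; compare [9]. Hence $\ell:=|\omega|\,\|L\|\le1/(4\beta^2)$. Since

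$$PE^{-1}=(I-\omega LE^{-1})(I-\omega L^TE^{-1}),$$

the matrix $\Delta=EP^{-1}-I$ satisfies

$$\|\Delta\|\le(1-\ell)^{-2}-1\le3\ell<\beta^{-2}. \tag{12}$$

Put $g^k=g(x^k)$, $y^k=x^k-g^k$ and $w^k=Ax^k+b-g^k$. Then $y^k,w^k\ge0$ and $y_i^kw_i^k=0$ for every $i$. The diagonal entries of $H=2\tau E^{-1}$ lie in $(0,1)$, so

$$z^0=0,\qquad z^{k+1}=(I-H)z^k+Hy^k$$

defines nonnegative vectors. Let $u^k=x^k-z^k$ and $s^k=z^k-y^k$. Then

$$g^k=s^k+u^k,\qquad z^{k+1}=z^k-Hs^k,\qquad u^{k+1}=(I-H)u^k-H\Delta g^k.$$

Apart from a geometrically decaying term, each component of $u$ is the convolution of a component of $-\Delta g$ with a nonnegative kernel of sum one. Thus

$$\|u\|_{[l]}\le c_1+\|\Delta\|\,\|g\|_{[l]}, \tag{13}$$

where $c_1$, like $c_2$ below, is independent of $l$.

Let $f(z)=\frac12z^TAz+b^Tz$. We have

$$\nabla f(z^k)=w^k+s^k+(I-A)u^k,\qquad (w^k)^THs^k=(w^k)^THz^k\ge0.$$

Moreover, $s^THAHs\le2\tau\beta\,s^THs\le s^THs$ for every $s$. Omitting the index $k$ on the right, we obtain

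$$\begin{aligned}f(z^{k+1})-f(z^k)&\le-\tfrac12s^THs-s^TH(I-A)u\\&\le-\tfrac14s^THs+u^T(I-A)H(I-A)u\\&\le2\tau\Big[-\frac{\|s\|^2}{4(1+\beta)}+(\beta-1)^2\|u\|^2\Big].\end{aligned}$$

The function $f$ is bounded below, and $4(1+\beta)\le(1+\beta)^2$. Summation therefore gives $\|s\|_{[l]}\le c_2+(\beta^2-1)\|u\|_{[l]}$. Together with (13), this yields

$$\|g\|_{[l]}\le c_2+\beta^2c_1+\beta^2\|\Delta\|\,\|g\|_{[l]}.$$

By (12), $g^k\to0$.

Finally, put $e^k=x^k-x^*$. Complementarity gives

$$(e^k-g^k)^T(Ae^k-g^k)=(y^k-x^*)^T(w^k-Ax^*-b)\le0.$$

Hence $\lambda_{\min}(A)\|e^k\|\le(1+\beta)\|g^k\|\to0$. □

## 5. Divergence and the exact convergence domain

Theorem 1 rests on estimates of quadratic forms, which need not reflect the eigenvalues of a given iteration matrix. We now show that they cannot be improved over the whole class. The idea is that a small Hermitian perturbation of $A$ can add a large, nearly skew-Hermitian term to $E-\omega L$. On a suitable subspace, $P^{-1}$ then suppresses all but one chosen direction, and this turns a value of a quadratic form into a bound for an eigenvalue.

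Put $\nu_a=2\max(1,a)/(1+a)$. This is the larger of the two values of $K_\Theta$ for the $1\times1$ matrix $(a)$.

**Lemma 6.** *Let $a,t\in(\alpha,\beta)$, and let $\omega_0,\gamma$ be real with $|\gamma-1-t|<r(t)$. Consider either of the following cases:*

(a) *$\gamma<0$, and $\mathcal H=\{\mu:\operatorname{Re}\mu<0\}$;*

(b) *$\gamma>\nu\,p_{\omega_0}(a,t)$ for some $\nu\ge\nu_a$, and $\mathcal H=\{\mu:\operatorname{Re}\mu>\nu\}$.*

*Then there are $\delta,C>0$ with the following property. For each $\omega\ne0$ with $|\omega-\omega_0|<\delta$, there are a matrix $A\in\mathcal S(\alpha,\beta)$, with diagonal $aI$ and order at most $Ce^{C/|\omega|}$, and a pattern $\Theta$ such that $K_\Theta$ has an eigenvalue in $\mathcal H$.*

**Proof.** Write $\eta=1+a$. The choices in Steps 1–3 do not depend on $\omega$.

*Step 1: a matrix of order two.* Choose $\alpha<\alpha'<t<\beta'<\beta$ such that

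$$r':=\sqrt{(1-t)^2+(t-\alpha')(\beta'-t)}>|\gamma-1-t|.$$

Let $A_0=\operatorname{diag}(\alpha',\beta')$, and take a real unit vector $\xi$ with $\xi^TA_0\xi=t$. Then $\|(A_0-I)\xi\|=r'$, so some real unit vector $\xi'$ satisfies $\xi'^T(A_0-I)\xi=\gamma-1-t$. Let $S$ be the reflection of the plane that takes $\xi$ to $\xi'$.

Make an orthogonal change of coordinates, keeping the same names, so that $S=2\Theta_0-I$ with $\Theta_0=\operatorname{diag}(1,0)$. Then

$$2\xi^T[I+\Theta_0(A_0-I)]\xi=\xi^T[I+A_0+S(A_0-I)]\xi=\gamma. \tag{14}$$

Put $C_0=A_0-aI$, and let $\zeta$ be a real unit vector orthogonal to $\xi$.

*Step 2: a symmetric compressed problem.* Take $X$, of order $m$, and $u$ from Lemma 2 with tolerance $\varepsilon_1$. Put $W=X+X^T$ and

$$A_1=aI+W\otimes C_0,\qquad F_1=\eta I+\omega_0X\otimes C_0,\qquad G_1=I+(I_m\otimes\Theta_0)(A_1-I).$$

The eigenvalues of $A_1$ have the form $a+w(\lambda-a)$, with $w\in[-\varepsilon_1,1]$ and $\lambda\in\{\alpha',\beta'\}$. They lie in $(\alpha,\beta)$ when $\varepsilon_1$ is small.

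Let $V=I_m\otimes\xi$. Then

$$\hat F:=V^TF_1V=\eta I+\omega_0(t-a)X,\qquad\hat G:=2V^TG_1V=\gamma_0I+\gamma_1W,$$

where $\gamma_0=2+2(a-1)\xi^T\Theta_0\xi$ and $\gamma_1=2\xi^T\Theta_0C_0\xi$. By (14), $\gamma_0+\gamma_1=\gamma$.

The matrix $\hat G$ is symmetric. The matrix $\hat F$ is triangular and nonsingular, so $\hat P=\hat F\hat F^T/\eta$ is positive definite. As $\varepsilon_1\to0$, Lemma 2 gives

$$u^T\hat Gu\to\gamma,\qquad u^T\hat Pu=\|\hat F^Tu\|^2/\eta\to p_{\omega_0}(a,t).$$

For small $\varepsilon_1$ we thus have $u^T\hat Gu<0$ in case (a), and $u^T\hat Gu>\nu\,u^T\hat Pu$ in case (b). By the Rayleigh principle, $\hat P^{-1}\hat G$ has an eigenvalue in $\mathcal H$. Fix such an $\varepsilon_1$, with $A_1\in\mathcal S(\alpha,\beta)$.

*Step 3: enforcing the compression.* For $R>0$, put

$$F_R=F_1+iR\,I_m\otimes\zeta\zeta^T.$$

Relative to the range of $V$ and its orthogonal complement, the first diagonal block of $F_R$ is $\hat F$. The parameter $R$ occurs only as the summand $iRI$ in the second diagonal block. Block inversion shows that $F_R$ is nonsingular for large $R$, and that $F_R^{-1}\to V\hat F^{-1}V^T$ as $R\to\infty$. Consequently

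$$K_R:=2\eta(F_RF_R^*)^{-1}G_1\longrightarrow2V\hat P^{-1}V^TG_1.$$

The limit has the same nonzero eigenvalues as $\hat P^{-1}\hat G$, and $0\notin\mathcal H$. Fix $R$ so large that $K_R$ has an eigenvalue in $\mathcal H$. Fix also a circle $\Gamma\subset\mathcal H$ that encloses this eigenvalue and passes through no eigenvalue of $K_R$.

*Step 4: realizing the skew term.* Let $0<\delta\le1$, $\omega\ne0$ and $|\omega-\omega_0|<\delta$. Take $N,T,\Omega,v$ from Lemma 3 with $\varepsilon=\delta\min(1,|\omega|)$. On $\mathbb C^m\otimes\mathbb C^N\otimes\mathbb C^2$ define

$$Y=X\otimes vv^T\otimes C_0+\frac R\omega\,I_m\otimes T\otimes\zeta\zeta^T,$$

$$A=aI+Y+Y^*,\qquad\Theta=I_m\otimes I_N\otimes\Theta_0. \tag{15}$$

The matrix $Y$ is strictly lower triangular. Applied to the Hermitian matrix $A$, with $L=-Y$, formulas (4) and (6) give

$$K_\Theta=2\eta(FF^*)^{-1}G_\Theta,\qquad F=\eta I+\omega Y.$$

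We compare these matrices with

$$\tilde A=aI+W\otimes vv^T\otimes C_0,\qquad\tilde G=I+\Theta(\tilde A-I),$$

$$\tilde F=\eta I+\omega_0X\otimes vv^T\otimes C_0+R\,I_m\otimes\Omega\otimes\zeta\zeta^T.$$

By Lemma 3,

$$\|G_\Theta-\tilde G\|\le\|A-\tilde A\|\le2R\delta,\qquad\|F-\tilde F\|\le(\|X\|\,\|C_0\|+R)\delta. \tag{16}$$

The subspace $\mathbb C^m\otimes v\otimes\mathbb C^2$ and its orthogonal complement are invariant under $\tilde A$, $\tilde F$ and $\Theta$. With respect to them,

$$\tilde A=A_1\oplus aI,\qquad\tilde F=F_R\oplus(\eta I+\Omega'),\qquad\tilde G=G_1\oplus G'.$$

Here $\Omega'$ is skew-Hermitian, and $G'$ is Hermitian with eigenvalues in $\{1,a\}$. Thus $\|\tilde F^{-1}\|\le\max(\|F_R^{-1}\|,1/\eta)$ and $\|\tilde G\|\le\max(\|G_1\|,1,a)$. Put $\tilde K=2\eta(\tilde F\tilde F^*)^{-1}\tilde G$. By (16) and the Neumann series for $F^{-1}$, for all small $\delta$ we have

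$$\|K_\Theta-\tilde K\|\le c\delta, \tag{17}$$

with $c$ independent of $\delta$, $\omega$ and $N$.

These matrices need not be normal, and their order grows as $\delta\to0$. We therefore also need a resolvent bound independent of the order. We have $\tilde K=K_R\oplus K'$, where

$$K'=2P'^{-1}G',\qquad P'=\eta I+\Omega'\Omega'^*/\eta.$$

The matrix $G'^{1/2}K'G'^{-1/2}$ is Hermitian with eigenvalues in $[0,\nu_a]$. This interval does not meet $\mathcal H$. Hence, for $\mu\in\Gamma$,

$$\|(\mu I-K')^{-1}\|\le\frac{\max(a^{1/2},a^{-1/2})}{\operatorname{dist}(\Gamma,[0,\nu_a])}.$$

Since $K_R$ is fixed, $\|(\mu I-\tilde K)^{-1}\|\le c'$ on $\Gamma$, with $c'$ independent of $\delta$, $\omega$ and $N$.

Choose $\delta$ so that (17) holds and $cc'\delta<1$. Then no matrix $\tilde K+s(K_\Theta-\tilde K)$ with $0\le s\le1$ has an eigenvalue on $\Gamma$. The number of eigenvalues inside $\Gamma$ is constant along this segment, so $K_\Theta$ has an eigenvalue in $\mathcal H$.

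The spectrum of $\tilde A$ is a fixed finite subset of $(\alpha,\beta)$. By (16), we may also take $\delta$ small enough that the spectrum of $A$ lies in $(\alpha,\beta)$.

*Step 5: passing to real matrices.* Replace every entry $x+iy$ by the block $\begin{pmatrix}x&-y\\y&x\end{pmatrix}$. This operation preserves sums, products, inverses and adjoints. It takes strictly lower triangular matrices to strictly lower triangular matrices, patterns to patterns, and $aI$ to $aI$. The new spectrum of each matrix is the union of the old spectrum and its conjugate. We obtain a real symmetric example with the required properties, of order

$$4mN\le4m\,e^{22/\delta}\,e^{22/(\delta|\omega|)}.\qquad\square$$

**Theorem 3.** *Let $0\le\alpha<\beta$, and let $\omega\ne0$ and $\tau$ be real. The PSD method converges on $\mathcal S(\alpha,\beta)$ if and only if*

$$\sqrt\beta-\sqrt\alpha\le2\qquad\text{and}\qquad0<\tau\le\tau^*(\omega).$$

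*If either condition fails, there are $A\in\mathcal S(\alpha,\beta)$ with constant diagonal and a vector $b$ such that $x^k\not\to x^*$ for almost every $x^0$.*

**Proof.** Sufficiency is Theorem 1. If $\tau=0$, the iterates never move. In the remaining cases, by Lemma 4, it suffices to find a member of the class with constant diagonal and a pattern with $\rho(I-\tau K_\Theta)>1$. If $\tau<0$, any member of order one will do.

Suppose that $\tau>0$ and $\sqrt\beta-\sqrt\alpha>2$. By (10), $r(t)>1+t$ for some $t\in(\alpha,\beta)$: take $t=\sqrt{\alpha\beta}$ if $\alpha>0$, and a small $t>0$ if $\alpha=0$. Choose $\gamma\in(1+t-r(t),0)$ and any $a\in(\alpha,\beta)$. Lemma 6(a), with $\omega_0=\omega$, gives an eigenvalue $\mu$ with $\operatorname{Re}\mu<0$. Thus $|1-\tau\mu|>1$.

Suppose finally that $\tau>\tau^*(\omega)$, and put $\nu=2/\tau$. By (9) and continuity, there are $a,t\in(\alpha,\beta)$ with

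$$1+t+r(t)>\nu\,p_\omega(a,t).$$

If $\nu<\nu_a$, the matrix $(a)$ has a pattern with $1-\tau K_\Theta<-1$. Otherwise, take $\gamma$ slightly below $1+t+r(t)$, which is allowed because $r(t)>0$. Lemma 6(b), with $\omega_0=\omega$, gives an eigenvalue with $\operatorname{Re}\mu>2/\tau$. Again $|1-\tau\mu|>1$. □

The next corollary shows that the domain disappears abruptly at the threshold.

**Corollary 2.** *Let $0<\omega<2$ and $0<\tau\le\omega(2-\omega)$. The PSD method converges on $\mathcal S(\alpha,\beta)$ if and only if $\sqrt\beta-\sqrt\alpha\le2$.*

**Proof.** The arithmetic–geometric mean inequality gives

$$p_\omega(a,t)=\frac{[(2-\omega)(1+a)+\omega(1+t)]^2}{4(1+a)}\ge\omega(2-\omega)(1+t).$$

If $\sqrt\beta-\sqrt\alpha\le2$, then $r(t)\le1+t$, and hence $\tau^*(\omega)\ge\omega(2-\omega)$. Now apply Theorem 3. □

We finally show that the logarithm in Theorem 2 is necessary.

**Theorem 4.** *Let $\sqrt\beta-\sqrt\alpha>2$.*

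(i) *For $a\in(\alpha,\beta)$ and $\bar\omega>0$, there is $C=C(\alpha,\beta,a,\bar\omega)>0$ with the following property. If $n\ge2$ and $C/\ln n\le|\omega|\le\bar\omega$, then some LCP$(A,b)$ of order $n$, with $A\in\mathcal S(\alpha,\beta)$ and $\operatorname{diag}(A)=aI$, has a solution that is unstable for every $\tau\ne0$. For all but finitely many $\tau$, the method fails on this one problem for almost every $x^0$.*

(ii) *Let $\omega_n$ be the supremum of the $\omega\in[0,2]$ for which some $\tau$ makes the method converge on the $n\times n$ members of $\mathcal S(\alpha,\beta)$. There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that*

$$\frac c{\ln n}\le\omega_n\le\frac C{\ln n}\qquad(n\ge2).$$

**Proof.** (i) Choose $t$ and $\gamma<0$ as in the proof of Theorem 3. Apply Lemma 6(a) at every $\omega_0\in[-\bar\omega,\bar\omega]$, including $\omega_0=0$, and take a finite subcover of this interval. For $0<|\omega|\le\bar\omega$ we get examples of order at most $C_1e^{C_1/|\omega|}$, with $C_1$ independent of $\omega$. For a suitable $C$, this order is strictly less than $e^{C/|\omega|}$, which is at most $n$.

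Enlarge the example to order $n$ by passing to $A\oplus aI$ and $\Theta\oplus0$, and take $b=b_\Theta$. Now $K_\Theta$ has an eigenvalue with negative real part and also the positive eigenvalue $2/(1+a)$. Hence $\rho(I-\tau K_\Theta)>1$ for all $\tau\ne0$. Each $\det(I-\tau K_{\Theta'})$ is a nonzero polynomial in $\tau$, so Lemma 4(i) applies for all but finitely many $\tau$.

(ii) Since $\beta>4$, Theorem 2 gives the lower bound. For the upper bound, use (i) with $a=(\alpha+\beta)/2$ and $\bar\omega=2$. Each exceptional $\tau\ne0$ is covered by Lemma 4(ii), and $\tau=0$ never gives convergence on the class. □

**Remark.** The failure is not caused by ill-conditioning. The choice $(\alpha,\beta)=(s^2,(s+3)^2)$ with large $s$ gives counterexamples whose condition numbers are arbitrarily close to one. Normalizing the diagonal does not prevent it either, since Theorem 4(i) applies with $a=1$ and $(\alpha,\beta)=(0,4+\varepsilon)$.

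Scaling by the spectrum does prevent it. Replacing $(A,b)$ by $(\theta A,\theta b)$ with $\theta>0$ leaves the solution unchanged. For the parameters of Corollary 2, the scaled method converges for all $A\in\mathcal S(\alpha,\beta)$ exactly when

$$\theta\le\frac4{(\sqrt\beta-\sqrt\alpha)^2}.$$

The case $\omega=0$ must be excluded from Theorem 3, because Theorem 2 then gives convergence for small $\tau>0$ on every $\mathcal S(\alpha,\beta)$. We have not determined the exact range of $\tau$ in that case, or the best constants in Theorem 4.
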